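# Reachability Implies Lipschitz Q-functions for RL with Noisy Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning algorithms for metric spaces assume that the optimal Q-function is Lipschitz. The standard sufficient conditions are that the dynamics contract or that noise acts on every state coordinate, and many control problems satisfy neither. Gottesman et al. (2021) showed that reachability between nearby states gives smoothness above a fixed length-scale. We prove that, for analytic dynamics with noisy actions, it gives smoothness at every length-scale. The optimal Q-function is Lipschitz, with a constant that is polynomial in the inverse noise level and independent of the horizon and the discount. The system may be chaotic and may have a single scalar input. The obstacle is the maximization over actions: we exhibit a $C^\infty$ system that forgets its initial state in two steps under every fixed action sequence, yet whose $H$-step optimal value has Lipschitz constant $2^H$. Our result implies that Q-learning on a grid has regret polynomial in the horizon, even with discontinuous goal rewards and obstacles.

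## 1 Introduction

Guarantees for reinforcement learning (RL) in continuous spaces usually start from a Lipschitz optimal Q-function (Ni et al., 2019; Song and Sun, 2019; Touati et al., 2020). This is a property of the solution, so it is hard to check in advance. If the dynamics can stretch distances by $\lambda>1$, the usual argument gives a constant of order $\lambda^H$ at horizon $H$. For general Lipschitz MDPs, regret exponential in $H$ is unavoidable (Maran et al., 2024).

Gottesman et al. (2021) proposed deriving smoothness from a different property of the dynamics, the ability to move quickly between nearby states. They showed that it bounds the jumps of the Q-function, and hence its slope at the scale of one transition. This leaves all smaller scales open. Those scales matter, because the bound on a jump is as large as several steps of reward, and such an error at every decision can consume the whole return.

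We show that reachability controls the smaller scales too, provided the dynamics are analytic and actions are executed with noise of any size $\sigma>0$. A fixed number of Bellman backups halves the Lipschitz constant, up to a term that depends only on the range of the value function (Theorem 1). Under local reachability, the Lipschitz constant is then at most $C\sigma^{-c}$ for all horizons (Theorem 2). Removing reachability, noise or analyticity restores exponential growth (Propositions 1 and 2). Finally, goal-based tasks, whose Q-functions remain discontinuous, can be learned with regret polynomial in $H$ and $1/\sigma$ (Theorem 3).

## 2 Background and Notation

States lie in $\mathcal M=\mathbb R^{n_1}\times\mathbb T^{n_2}$, where $\mathbb T=\mathbb R/\mathbb Z$ represents an angle. Let $n=n_1+n_2$. We write $d$ for the flat distance and $|E|$ for the volume of a set $E$. The dynamics are $s'=f(s,u)$, with input $u\in U=[0,1]^m$, and $f^j(s,u_1,\dots,u_j)$ is the state after $j$ inputs. We call $f$ *analytic* if it extends real-analytically to $\mathcal M\times U^+$ for an open cube $U^+\supset U$.

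The agent picks an action $a$ from a closed set $\mathcal A\subseteq[0,1]^m$. The input is then drawn from a density $p_a$ supported in $U$. The *noise level* $\sigma\in(0,1/2]$ satisfies

$$p_a\le\sigma^{-m},\qquad \int_{\mathbb R^m}|p_a(u+w)-p_{a'}(u)|\,du\le\frac{|w|+|a-a'|}{\sigma}\tag{1}$$

for all $a,a',w$. For example, *window noise*, with $u$ uniform on $a+[0,\sigma']^m$ and $\mathcal A=[0,1-\sigma']^m$, has $\sigma=\sigma'/(2\sqrt m)$. The noise may come from the actuators or from a stochastic policy. When $m<n$, the next state lies in a set of volume zero. Define

$$P_ag(s)=\int_U g(f(s,u))\,p_a(u)\,du .$$

A *Lipschitz task* consists of a compact set $\mathcal S$ with $f(\mathcal S\times U)\subseteq\mathcal S$, a discount $\gamma\in[0,1]$, a reward $r:\mathcal S\times\mathcal A\to[0,1]$ and a terminal reward $V_0:\mathcal S\to[0,1]$. Both rewards are 1-Lipschitz, where $\mathcal X=\mathcal S\times\mathcal A$ has the distance $d(s,s')+|a-a'|$. The optimal values with $h$ steps to go are

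$$Q_h(s,a)=r(s,a)+\gamma P_aV_{h-1}(s),\qquad V_h=TV_{h-1}=\max_aQ_h(\cdot,a).$$

For $\gamma<1$ they converge uniformly to $Q^*$ and $V^*$. We put $D=n+m$. Discontinuous rewards and termination are treated in Sec. 7.2.

### 2.1 Lipschitz and Coarse-Grained Constants

We write $\operatorname{Lip}(g)$ for the Lipschitz constant of $g$, and $\operatorname{osc}(g)=\sup g-\inf g$. The coarse-grained constant of Gottesman et al. (2021) is

$$L_\alpha(g)=\sup_{d(x,x')\ge\alpha}\frac{|g(x)-g(x')|}{d(x,x')}.$$

If $\lambda$ is the Lipschitz constant of $f$ on $\mathcal S\times U$, then

$$\operatorname{Lip}(TV)\le1+\gamma\lambda\operatorname{Lip}(V).\tag{2}$$

Iterating (2) gives the usual exponential bound.

## 3 Related Work

When $\gamma\lambda<1$, inequality (2) gives a horizon-free constant (Hinderer, 2005; Asadi et al., 2018). When $\gamma\lambda>1$, the general guarantee is Hölder continuity with exponent $\log(1/\gamma)/\log\lambda$, which vanishes as $\gamma\to1$ (Bernstein and Shimkin, 2010; Wang et al., 2023; Harder and Peitz, 2024). Another route assumes that transitions are smooth in total variation (Ortner and Ryabko, 2012; Kar and Singh, 2025), or adds noise to every state coordinate (Harder and Peitz, 2024). Noise that enters through fewer inputs than there are state coordinates does not generally give such smoothness. Wang and Blanchet (2026) obtain Lipschitz values by passing to a Wasserstein-robust objective.

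For a fixed Markov process, it is classical that controllability can spread degenerate noise to all coordinates (Hörmander, 1967; Meyn and Caines, 1991; Agrachev et al., 2007; Rey, 2024). Those results concern linear operators. Crisan and Delarue (2012) prove derivative bounds for degenerate semilinear equations in continuous time. For the discrete-time Bellman optimality operator, Sec. 4 shows that even perfect smoothing of the multi-step kernels is insufficient.

Our proof borrows several tools. The rank condition for accessibility is standard (Jakubczyk and Sontag, 1990). The Fourier step of Lemma 4 is the velocity-averaging argument of Golse et al. (1988), and Theorem 1 has the form of the inequality of Lasota and Yorke (1973). The example below uses a resonance of the kind studied by Joly et al. (1995). The algorithm in Sec. 7.2 is a variant of delayed Q-learning (Strehl et al., 2006), analyzed against a lower value function as in Tian et al. (2021).

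## 4 Motivating Example: Maximization Can Undo Mixing

Consider a swimmer that has position $z\in\mathbb R^2$ and controls only its heading $\vartheta\in\mathbb T$:

$$z'=F(z)+\upsilon(\cos2\pi\vartheta,\sin2\pi\vartheta),\qquad \vartheta'=\vartheta+\omega(u-\tfrac12).\tag{3}$$

Here $\upsilon,\omega>0$, and the current $F$ is any analytic map with invertible derivative. It may be chaotic. Steering noise has no effect on the next position, but it reaches all three coordinates in three steps. Indeed, three inputs vary $\vartheta_1,\vartheta_2,\vartheta_3$ independently, and $\partial z_3/\partial\vartheta_1$ and $\partial z_3/\partial\vartheta_2$ are linearly independent for all but finitely many $\vartheta_2$.

It is tempting to conclude that three backups average the value function in every direction. However, the agent observes each disturbance before choosing its next action, and its choice can be a discontinuous function of the state. This can defeat the averaging.

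**Proposition 1.** *There is a Lipschitz task on $\mathbb T^2$ with $C^\infty$ dynamics, two actions and $\sigma=1/6$, with the following properties. From every state, every fixed pair of actions makes the state exactly uniform after two steps. Nevertheless, $\operatorname{Lip}(V_h)=2^h$ for all $h$.*

The construction is in Appendix C. Each action averages along one direction and preserves oscillations across it. The maximum of the two resulting functions contains oscillations in new directions, and these are the ones that survive the next step. A positive result must rule out this interaction.

## 5 Reachability and the Geometry of Q-functions

Our first assumption says only that the inputs eventually influence the whole state.

**Assumption 1 (accessibility).** *For every $s\in\mathcal S$, the reachable set $\bigcup_{j\ge1}f^j(s,U^j)$ has positive volume.*

The calculation in Sec. 4 verifies it for the swimmer. It requires no stability, and it allows trajectories along which the linearized system is uncontrollable.

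**Theorem 1.** *Let $f$ be analytic and satisfy Assumption 1. There are $k,C,c$, depending only on $f$ and $\mathcal S$, such that for every Lipschitz task on $\mathcal S$, every noise satisfying (1) and every Lipschitz $V$,*

$$\operatorname{Lip}(T^{2k}V)\le\tfrac12\operatorname{Lip}(V)+C\sigma^{-c}\bigl(1+\operatorname{osc}(V)\bigr).\tag{4}$$

The proof is in Appendix A. It tracks the directions in which the value function is nearly flat relative to its largest slope. If every action-value is flat in a given direction, so is their maximum. We therefore need directions of flatness that do not depend on the action.

Analyticity provides them. Each input contributes directions that vary analytically with that input, and these span the same subspace over every open set of inputs. An averaging lemma shows that the expectation over the noise is flat along the entire span. Accessibility makes the span the whole space after $k$ backups, so the gradient is then small on average. Another $k$ backups make it small everywhere.

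**Corollary 1.** *Under the hypotheses of Theorem 1, and after enlarging $C$ and $c$, we have $\operatorname{Lip}(Q_h)\le C\sigma^{-c}h$ for all $h\ge1$. If $\gamma<1$ and $0<\alpha\le\operatorname{diam}(\mathcal X)/2$, then*

$$L_\alpha(Q^*)\le\operatorname{Lip}(Q^*)\le C\sigma^{-c}\bigl(1+L_\alpha(Q^*)\bigr).$$

Thus smoothness at one coarse scale gives smoothness at all scales. To remove the horizon entirely, we impose the reachability condition of Gottesman et al. (2021) on the noise-free map $f$. Call an input $u$ *attainable* if, for every $\delta\in(0,1]$, some $p_a$ has mass at least $(\sigma\delta)^m$ within distance $\delta$ of $u$. Under window noise every input is attainable.

**Assumption 2 (local reachability).** *The set $\mathcal S$ is connected and has positive volume. There are $d_{\min}>0$ and $k_0$ such that, whenever $s,s'\in\mathcal S$ and $d(s,s')\le d_{\min}$, some sequence of at most $k_0$ attainable inputs leads from $s$ to $s'$.*

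**Theorem 2.** *Let $f$ be analytic and satisfy Assumption 2. There are $C,c$, depending only on $f,\mathcal S,d_{\min},k_0$, such that every Lipschitz task on $\mathcal S$ satisfies*

$$\operatorname{Lip}(Q_h)\le C\sigma^{-c}\qquad\text{for all }h\ge1\text{ and all }\gamma\in[0,1].$$

*The same bound holds for $Q^*$ when $\gamma<1$.*

A noisy agent cannot reach a prescribed state exactly. By Theorem 1, however, the states of high value contain a ball of radius polynomial in $\sigma$. The agent can hit that ball with probability polynomial in $\sigma$. This bounds $\operatorname{osc}(V_h)$, which in turn bounds the slope. Appendix B gives the details.

## 6 Necessity of the Assumptions

The system of Proposition 1 satisfies Assumption 2 with $k_0=2$. Hence "analytic" cannot be replaced by "$C^\infty$" in either theorem. Reachability and noise are also needed, and the exponent $c$ must depend on the system.

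**Proposition 2.** *There are Lipschitz tasks on $\mathbb T$ with analytic dynamics of each of the following kinds.*

1. *The noise satisfies (1), Assumption 1 fails, and $\operatorname{Lip}(V_h)\ge2^h/24$ for $h\ge3$.*
2. *There is no noise, every state is reachable in one step, and $\operatorname{Lip}(V_h)\ge2^h/24$ for $h\ge3$.*
3. *For any given integer $j\ge1$, a fixed $f$ satisfies Assumption 2, and $\sup_h\operatorname{Lip}(V_h)\ge c_j\sigma^{-j}$ for all small $\sigma$, where $c_j>0$.*

The proof is in Appendix D.

## 7 Implications for RL

### 7.1 Existing Lipschitz Algorithms

Theorem 2 supplies the hypothesis of algorithms that assume a Lipschitz Q-function in a stochastic environment. For example, Touati et al. (2020) prove regret $\tilde O(H^{5/2}LK^{(D+1)/(D+2)})$ over $K$ episodes when every $Q_h$ is $L$-Lipschitz. We may now take $L=C\sigma^{-c}$, where (2) gives only $L=O(\lambda^H)$ for $\lambda>1$.

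A coarse-grained conclusion survives arbitrary modeling errors. Let $L\ge1$ be the bound in Theorem 2, and let $\tilde f:\mathcal S\times U\to\mathcal S$ be any Borel map within distance $\delta$ of $f$. Its values satisfy

$$\|\tilde Q_h-Q_h\|_\infty\le\|\tilde V_{h-1}-V_{h-1}\|_\infty+L\delta .$$

By induction the left side is at most $hL\delta$. Therefore $L_\alpha(\tilde Q_h)\le3L$ for all $\alpha\ge h\delta$, even if $\tilde f$ is discontinuous.

### 7.2 Goal-Based Rewards

In a *goal task*, the compact set $\mathcal S$ need not be invariant. An episode starts from a bounded density on $\mathcal S$ and ends after $H$ steps or on leaving $\mathcal S$. Arriving at $s'$ pays a Borel reward $R(s')\in[0,1]$. Thus $V_0=0$ and

$$Q_h(\cdot,a)=P_a(R+\gamma\mathbf 1_{\mathcal S}V_{h-1}).$$

We assume that $R$ is locally 1-Lipschitz outside a compact set $\Sigma\supseteq\partial\mathcal S$, and that the $\delta$-neighborhood of $\Sigma$ has volume at most $C_\Sigma\delta$ for $\delta\le1$. This includes goals and obstacles with piecewise smooth boundaries. Noise need not make $Q_h$ continuous here. For the swimmer (3) with a goal defined by position, $Q_1$ is an indicator function.

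Consider the following algorithm for $K$ episodes. Put $\alpha=K^{-1/(D+2)}$. Cover $\mathcal S$ by grid cells of diameter at most $\alpha$, and take an $\alpha$-net of $\mathcal A$. This gives $N=O(\alpha^{-D})$ pairs $x$ of a cell and a net action. Set

$$\nu=\lceil1/\alpha\rceil,\qquad b=\sqrt\alpha\,\bigl(2+H\sqrt{\log(HNK)}\bigr).$$

1. Initialize $\bar Q_h(x)=h$. Let $\bar V_h(s)$ be the largest entry for the cell of $s$, with $\bar V_0=0$.
2. With $h$ steps to go, act greedily for $\bar Q_h$. Record the target $y=R(s')+\gamma\mathbf 1_{\mathcal S}(s')\bar V_{h-1}(s')$ for the visited $(h,x)$.
3. Whenever $(h,x)$ has collected $\nu$ new targets, with mean $\bar y$, set $\bar Q_h(x)\leftarrow\min\{\bar Q_h(x),\bar y+b\}$.

The algorithm sees only the cell of each state. It is not told $f$, $\sigma$, the goal or any smoothness constant. Its expected regret is $K\,\mathbb E V_H(s_0)$ minus the expected sum of its episode returns.

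**Theorem 3.** *Let $f$ be analytic and satisfy Assumption 1. In a goal task, the expected regret of this algorithm is at most*

$$C\sigma^{-c}H^3K^{1-\theta}.$$

*The constants $C,c,\theta>0$ depend only on $f$, $\mathcal S$, $C_\Sigma$ and the bound on the initial density.*

The proof, in Appendix E, constructs a Lipschitz lower approximation to $Q_h$ whose constant is polynomial in the horizon and the inverse accuracy.

## 8 Conclusion

For analytic systems with noisy actions, the Lipschitz assumption of metric-space RL follows from reachability, with no dependence on the horizon. The result has limits. Our constants depend on the system and are not explicit. The benchmark is the optimal policy of the noisy system. Contacts and saturation are covered only when they are small perturbations in the sense of Sec. 7.1. Bounding the exponents for polynomial systems in terms of degree and dimension remains open.

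# Appendix

The constants $C,c>0$ and $\theta\in(0,1]$ may change from line to line. They depend only on the fixed analytic maps, compact sets and parameters named in each statement. They never depend on $\sigma$, the horizon, the discount or the value function.

## A Proof of Theorem 1

### A.1 Volume Estimates

**Lemma 1.** *Let $\Omega\subseteq\mathcal M$ be compact. Let $E$ be a compact subset of a connected open set $E^+$ in a product of lines and circles. The following bounds hold uniformly for $s\in\Omega$.*

*(a) If $F:\mathcal M\times E^+\to\mathbb R$ is analytic and $F(s,\cdot)\not\equiv0$ for every $s\in\Omega$, then $|\{y\in E:|F(s,y)|\le t\}|\le Ct^\theta$.*

*(b) If $\Phi:\mathcal M\times E^+\to\mathcal M$ is analytic and, for every $s\in\Omega$, the derivative $D_y\Phi(s,\cdot)$ has rank $n$ somewhere, then every Borel $\varphi:\mathcal M\to[0,1]$ satisfies*

$$\int_E\varphi(\Phi(s,y))\,dy\le C\|\varphi\|_1^\theta .$$

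We also use the lemma for maps that do not depend on the parameter $s$.

*Proof.* (a) At each point of $\Omega\times E$, some directional derivative $\partial_e^jF$ in $y$, with $j\ge0$, is nonzero. It is bounded away from zero on a neighborhood. If $j=0$, the local bound is immediate. Otherwise we use the one-dimensional sublevel estimate: if $|\phi^{(j)}|\ge1$ on an interval, then $|\{|\phi|\le t\}|\le C_jt^{1/j}$ (see Carbery et al., 1999). Apply it on lines parallel to $e$. Fubini's theorem and a finite cover give (a).

(b) Let $F$ be the sum of the squared $n\times n$ minors of $D_y\Phi$, and let $l=\dim E^+$. For small $t$, cover $E$ by $Ct^{-l}$ cubes of side $c_0t$. Suppose a cube contains a point where $F>t^2$. At that point some $n\times n$ submatrix has least singular value at least $ct$. If $c_0$ is small, this submatrix varies by at most $ct/2$ over the cube.

With the other coordinates fixed, $\Phi$ is therefore injective on the cube, with Jacobian at least $(ct/2)^n$. The preimage of a set $A$ meets the cube in volume at most $Ct^{-n}|A|$. By (a), the preimage of $A$ in $E$ has volume at most

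$$Ct^{2\theta}+Ct^{-n-l}|A|.$$

Taking $t$ to be a small power of $|A|$ proves (b) for indicators. The general case follows by integrating over level sets and using Jensen's inequality. ∎

**Lemma 2.** *Under Assumption 1, there are an integer $k$ and a compact neighborhood $\Omega$ of $\mathcal S$ such that $D_uf^k(s,\cdot)$ has rank $n$ somewhere for every $s\in\Omega$. For $1\le j\le k$, the full derivative of $f^j$ has rank $n$ almost everywhere.*

*Proof.* Let $O_j$ be the open set of states $s$ for which $D_uf^j(s,\cdot)$ has rank $n$ somewhere in $(U^+)^j$. By Sard's theorem and Assumption 1, these sets cover $\mathcal S$. By the chain rule, the full derivative of $f$ has rank $n$ somewhere. By analyticity it has rank $n$ on a dense set.

Let $s\in O_j$. The map $(u_1,\dots,u_{j+1})\mapsto(f^j(s,u_1,\dots,u_j),u_{j+1})$ is a submersion on a nonempty open set. The image of that set is open, so it contains a point where $f$ is a submersion. Hence $s\in O_{j+1}$.

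By compactness, some $O_k$ contains $\mathcal S$, and therefore a compact neighborhood of it. The last assertion follows from analyticity and the factorization $f^k=f^j(f^{k-j},\cdot)$. ∎

Fix these $k$ and $\Omega$. By Lemma 1(b), each $f^j$ with $j\le k$ pulls null sets back to null sets. In particular, the chain rule for $g\circ f$ holds almost everywhere for Lipschitz $g$.

### A.2 Directions of Flatness

We define families $\mathcal F_j$ of analytic vector fields on $\mathcal M$, starting with $\mathcal F_0=\{0\}$. Call an analytic pair $(Z,Y):\mathcal M\times U^+\to\mathbb R^n\times\mathbb R^m$ *$j$-admissible* if

$$D_sf\,Z-D_uf\,Y=\sum_i c_i\,(X_i\circ f)\tag{5}$$

for finitely many $X_i\in\mathcal F_j$ and analytic scalar functions $c_i(s,u)$. Let $\mathcal F_{j+1}$ consist of all fields $Z(\cdot,u_0)$ with $(Z,Y)$ $j$-admissible and $u_0\in U$.

**Lemma 3.** *There are $X_1,\dots,X_n\in\mathcal F_k$ with $\det(X_1,\dots,X_n)\not\equiv0$.*

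*Proof.* Let $\Delta_j(s)$ be the span of $\{X(s):X\in\mathcal F_j\}$. Choose fields $X_1,\dots,X_l\in\mathcal F_j$ that form a basis of $\Delta_j$ at a point where its dimension is largest. They are independent almost everywhere, so they span $\Delta_j$ almost everywhere. Thus the vectors $X_i(f(s,u))$ span $\Delta_j(f(s,u))$ for almost every $(s,u)$.

The analytic matrix

$$[\,D_sf,\ -D_uf,\ -X_1\circ f,\ \dots,\ -X_l\circ f\,]$$

has its maximal rank almost everywhere. At any such point, every kernel vector is the value of a globally defined analytic kernel vector. To see this, choose a largest minor that is nonzero there, solve for the corresponding coordinates by Cramer's rule, and multiply through by the minor. The resulting analytic vectors span the kernel wherever the minor is nonzero. That set is dense, so they lie in the kernel everywhere.

An analytic kernel vector is exactly a solution of (5). Consequently, for almost every $(s,u)\in\mathcal M\times U$ and all $v,w$,

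$$D_sf\,v+D_uf\,w\in\Delta_j(f(s,u))\quad\Longrightarrow\quad v\in\Delta_{j+1}(s).\tag{6}$$

Choose a trajectory $(s_0,u_1,\dots,u_k)$ at which $D_uf^k$ has rank $n$ and every pair $(s_{i-1},u_i)$ satisfies (6) for all $j<k$. Almost every trajectory will do. Given $v_0\in\mathbb R^n$, the rank condition provides $w_1,\dots,w_k$ such that the linearized recursion $v_i=D_sf\,v_{i-1}+D_uf\,w_i$ ends at $v_k=0$. Applying (6) backwards gives $v_i\in\Delta_{k-i}(s_i)$. Hence $\Delta_k(s_0)=\mathbb R^n$. ∎

### A.3 The Averaging Lemma

Let $\Omega'$ be the closed 1-neighborhood of $\Omega$. In the next lemma, the input $u_0$ need not lie in the support of $p_a$. This is what makes the direction $X$ common to all actions.

**Lemma 4.** *Let $(Z,Y)$ be analytic, let $u_0\in U$, and put $X=Z(\cdot,u_0)$. Suppose a locally Lipschitz function $G$ satisfies, on $\Omega'\times U$,*

$$|\nabla G|\le1,\qquad |G|\le\varepsilon,\qquad \int_{\Omega'\times U}|Z\cdot\nabla_sG-Y\cdot\nabla_uG|\le\varepsilon .$$

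*Then there is a function $\Psi$ with $\int_\Omega\Psi\le C\sigma^{-1}\varepsilon^\theta$ such that, for every action $a$,*

$$\Bigl|X\cdot\nabla\int_UG(\cdot,u)\,p_a(u)\,du\Bigr|\le\Psi\quad\text{almost everywhere on }\Omega .$$

*Proof.* If $\varepsilon>1/64$, take $\Psi=|X|$. Otherwise choose a power of two $\tau\le1/8$ with $\tau^2/4<\varepsilon\le\tau^2$.

*Step 1: remove the derivative in $u$.* Partition $U$ into dyadic cubes of side $\tau$. Let $G_u(s)$ be the mean of $G(s,\cdot)$ over the cube containing $u$. Let $e_u(s)$ be the corresponding mean of $|Z\cdot\nabla_sG-Y\cdot\nabla_uG|$. Then $e_u\le C$ on $\Omega'$, and $\int_{\Omega'}\int_Ue_u\le\tau^2$.

By the fundamental theorem of calculus, the mean of $\nabla_uG$ over a cube has norm at most $C\varepsilon/\tau\le C\tau$. Let $\Omega_\tau$ be the $\tau$-neighborhood of $\Omega$, and fix $y\in\Omega_\tau$. Freezing the coefficients $Z$ and $Y$ costs $C\tau$, so

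$$|Z(y,u)\cdot\nabla G_u(s)|\le C\tau+e_u(s)\qquad\text{for almost every }s\in B(y,2\tau).$$

*Step 2: localize and take Fourier transforms.* Identify $B(y,2\tau)$ with a Euclidean ball. Take a cutoff $0\le\chi\le1$ supported in its closure, with $\chi=1$ on $B(y,\tau)$ and $|\nabla\chi|\le1/\tau$. The functions $\varphi_u=\chi G_u$ satisfy $|\nabla\varphi_u|\le2$ and $|Z(y,u)\cdot\nabla\varphi_u|\le C\tau+e_u$. Therefore

$$\int_U\Bigl(\|Z(y,u)\cdot\nabla\varphi_u\|_2^2+\tau^2\|\nabla\varphi_u\|_2^2\Bigr)du\le C\tau^{n+2}\mathcal E(y),\tag{7}$$

where

$$\mathcal E(y)=1+\tau^{-n-2}\int_{B(y,2\tau)}\int_Ue_u(s)\,du\,ds .$$

By Fubini's theorem, $\int_{\Omega_\tau}\mathcal E\le C$. Define

$$w(y)=\sup_{|\xi|=1}\int_U\frac{\tau^2|X(y)\cdot\xi|^2}{|Z(y,u)\cdot\xi|^2+\tau^2}\,du .$$

The Cauchy–Schwarz inequality gives, for every $\xi$,

$$|X(y)\cdot\xi|^2\Bigl(\int_U|\hat\varphi_u(\xi)|\,du\Bigr)^2\le\frac{w(y)}{\tau^2}\int_U\bigl(|Z(y,u)\cdot\xi|^2+\tau^2|\xi|^2\bigr)|\hat\varphi_u(\xi)|^2du .$$

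Let $I\subseteq U$ be a dyadic cube of side at least $\tau$, and put $G^I(s)=\int_IG(s,u)\,du$. On $B(y,\tau)$ we have $G^I=\int_I\varphi_u\,du$. Plancherel's theorem and (7) now give

$$\int_{B(y,\tau)}|X(y)\cdot\nabla G^I(s)|^2ds\le C\tau^nw(y)\mathcal E(y).$$

The mean of $|X(s)\cdot\nabla G^I(s)|$ over $B(y,\tau)$ is thus at most $C\tau+C\sqrt{w(y)\mathcal E(y)}$. Integrating over $y\in\Omega_\tau$ yields

$$\int_\Omega|X\cdot\nabla G^I|\le C\tau+C\Bigl(\int_{\Omega'}w\Bigr)^{1/2}.\tag{8}$$

*Step 3: bound $w$.* Let $l$ be the largest integer such that $Z(y,u_1),\dots,Z(y,u_l)$ are linearly independent for some $y,u_1,\dots,u_l$. If $l=0$, then $X=0$ and there is nothing to prove. Otherwise their Gram determinant $\Gamma(y,u_1,\dots,u_l)$ is analytic and not identically zero.

Wherever $\Gamma>0$, the maximality of $l$ puts $X(y)$ in the span of these vectors. On $\Omega'\times U^l$, Cramer's rule bounds the coefficients by $C/\Gamma$. Hence

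$$\Gamma(y,u_1,\dots,u_l)\,|X(y)\cdot\xi|\le C\max_i|Z(y,u_i)\cdot\xi|.\tag{9}$$

Fix $y$ and a unit vector $\xi$. If $|X(y)\cdot\xi|\le\tau^{1/4}$, the integrand defining $w$ is at most $\tau^{1/2}$. Otherwise let $A=\{u\in U:|Z(y,u)\cdot\xi|\le\tau^{1/2}\}$. The integrand is at most $C$ on $A$ and at most $C\tau$ off $A$. By (9), $\Gamma(y,\cdot)\le C\tau^{1/4}$ on $A^l$. Combining the two cases,

$$w(y)\le C\tau^{1/2}+C\bigl|\{\mathbf u\in U^l:\Gamma(y,\mathbf u)\le C\tau^{1/4}\}\bigr|^{1/l}.$$

Integrate in $y$, use Jensen's inequality, and apply Lemma 1(a) to $\Gamma$ as a function of all its variables. This gives $\int_{\Omega'}w\le C\tau^\theta$. After changing $\theta$, the right side of (8) is at most $C\tau^\theta$.

*Step 4: treat all actions at once.* Let $\rho\in[\tau,1]$ be a power of two, and let $\bar p_a$ be the average of $p_a$ on each dyadic cube of side $\rho$. Then $\bar p_a\le\rho^{-m}$, and (1) gives $\|p_a-\bar p_a\|_1\le C\rho/\sigma$. We may therefore take

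$$\Psi=C\rho/\sigma+\rho^{-m}\sum_I|X\cdot\nabla G^I|,$$

where the sum is over those cubes. Its integral over $\Omega$ is at most $C\rho/\sigma+C\rho^{-2m}\tau^\theta$. Choose $\rho$ to be the least power of two that is at least $\tau^{\theta/(2m+1)}$. ∎

### A.4 Passing Through the Maximum

**Lemma 5.** *Let $\ell\ge1$. Let $\psi$ and each $r(\cdot,a)$ be $\ell$-Lipschitz functions from $\mathcal M$ to $[0,1]$, with $\psi=0$ outside $\Omega$. Define*

$$\mathcal Tg=\psi\cdot\sup_a\bigl(r(\cdot,a)+\gamma P_ag\bigr).$$

*For a bounded Lipschitz function $g$, put $\mu=\ell(1+\|g\|_\infty)$. Then $\operatorname{Lip}(\mathcal T^jg)\le C(\mu+\operatorname{Lip}g)$ for $j\le2k$, and*

$$\operatorname{Lip}(\mathcal T^{2k}g)\le\tfrac12\operatorname{Lip}(g)+C\sigma^{-c}\mu .$$

*Proof.* We first record how suprema behave. Suppose a uniformly bounded, locally equi-Lipschitz family satisfies $|X\cdot\nabla F_a|\le\Psi$ almost everywhere on $\Omega$, for each $a$. Then its supremum satisfies the same bound. For a finite maximum, the gradient agrees almost everywhere with the gradient of one of the functions. A general supremum is a locally uniform limit of finite maxima, and the bound passes to the weak-* limit of their gradients.

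Put $\Lambda=\mu+\operatorname{Lip}(g)$, $\eta=\mu/\Lambda\le1$ and $g_j=\mathcal T^jg/\Lambda$. For $j\le2k$ we have $|g_j|\le C\eta$, and $g_j$ vanishes outside $\Omega$ when $j\ge1$. By the product rule, almost everywhere on $\Omega$,

$$|X\cdot\nabla P_ag_j|\le\Psi\ \text{ for all }a\quad\Longrightarrow\quad|X\cdot\nabla g_{j+1}|\le C\eta|X|+\Psi .\tag{10}$$

Apply (10) to a countable dense set of constant unit fields. It gives $\operatorname{Lip}(g_{j+1})\le C\eta+C\operatorname{Lip}(g_j)$, so $\operatorname{Lip}(g_j)\le C$ for $j\le2k$. This is the first assertion. Since $p_a\le\sigma^{-m}$, it also gives

$$|\nabla g_{j+1}(s)|\le C\eta+C\sigma^{-m}\int_U|\nabla g_j|(f(s,u))\,du\tag{11}$$

for almost every $s\in\mathcal M$.

Call a quantity *small* if it is at most $C\sigma^{-c}\eta^\theta$. We claim that $\|X\cdot\nabla g_j\|_1$ is small for each $j\le k$ and $X\in\mathcal F_j$, with constants that may depend on $X$. This is trivial for $j=0$.

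Suppose it holds for $j$, and let $X=Z(\cdot,u_0)\in\mathcal F_{j+1}$. For $G=g_j\circ f$, equation (5) gives

$$Z\cdot\nabla_sG-Y\cdot\nabla_uG=\sum_ic_i\,(X_i\cdot\nabla g_j)\circ f .$$

Each $X_i\cdot\nabla g_j$ is bounded by $C$ and small in $L^1$. By Lemma 1(b), applied to $f$ in all its variables, the right side is small in $L^1(\Omega'\times U)$. Also $|G|\le C\eta$ and $|\nabla G|\le C$ there. Lemma 4 applies to a constant multiple of $G$, and (10) completes the induction.

Now take the fields of Lemma 3. On $\Omega$,

$$|\det(X_1,\dots,X_n)|\,|\nabla g_k|\le C\sum_i|X_i\cdot\nabla g_k| .$$

Let $\varepsilon$ be a small upper bound for the $L^1$ norm of the right side. Split $\Omega$ according to whether the determinant exceeds $\sqrt\varepsilon$ in absolute value. Lemma 1(a) gives $\|\nabla g_k\|_1\le C\sqrt\varepsilon+C\varepsilon^{\theta/2}$, which is small. Only finitely many fields have been used, and they depend only on $f$.

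Finally, iterate (11) $k$ times. This is valid because $f$ pulls null sets back to null sets. For almost every $s\in\Omega$,

$$|\nabla g_{2k}(s)|\le C\sigma^{-mk}\Bigl(\eta+\int_{U^k}|\nabla g_k|(f^k(s,\mathbf u))\,d\mathbf u\Bigr)\le C\sigma^{-mk}\bigl(\eta+\|\nabla g_k\|_1^\theta\bigr).$$

The last inequality is uniform in $s$, by Lemmas 1(b) and 2. Thus $\operatorname{Lip}(g_{2k})$ is small. Undoing the normalization and applying Young's inequality,

$$\operatorname{Lip}(\mathcal T^{2k}g)\le C\sigma^{-c}\mu^\theta\Lambda^{1-\theta}\le\tfrac12\Lambda+C\sigma^{-c/\theta}\mu .\qquad∎$$

*Proof of Theorem 1.* Fix a Lipschitz cutoff $\psi$ that equals 1 on $\mathcal S$ and vanishes outside $\Omega$. Extend $g=V-\min V$ and each $r(\cdot,a)$ to $\mathcal M$ by McShane's formula and truncation, preserving their Lipschitz constants and bounds. Since $\mathcal S$ is invariant, $\mathcal T^{2k}g$ and $T^{2k}V$ differ by a constant on $\mathcal S$. Lemma 5 gives (4). ∎

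## B Proofs of Corollary 1 and Theorem 2

Fix $H$, and let $W=\max_{h\le H}\operatorname{osc}(V_h)$. By (2), $\operatorname{Lip}(V_h)\le C$ for $h<2k$. Iterating (4) gives

$$\max_{h\le H}\operatorname{Lip}(V_h)\le L_0(1+W),\qquad L_0=C\sigma^{-c}\ge1.\tag{12}$$

By (1), we also have

$$\operatorname{Lip}(Q_{h+1})\le1+\lambda\operatorname{Lip}(V_h)+\operatorname{osc}(V_h)/\sigma .\tag{13}$$

*Proof of Corollary 1.* The first assertion follows from (12), (13) and $W\le H+1$.

If $\gamma<1$, then $V_h\to V^*$ uniformly. Taking the limit superior in (4) gives $\operatorname{Lip}(V^*)\le C\sigma^{-c}(1+\operatorname{osc}V^*)$. Choose two points of $\mathcal X$ at distance $\operatorname{diam}(\mathcal X)$. Every point is at distance at least $\alpha$ from one of them. Any two points are therefore joined by at most three hops, each of length at least $\alpha$. Hence

$$\operatorname{osc}(V^*)\le\operatorname{osc}(Q^*)\le3\operatorname{diam}(\mathcal X)\,L_\alpha(Q^*).$$

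Inequality (13), which also holds for $Q^*$ and $V^*$, finishes the proof. ∎

*Proof of Theorem 2.* Since $\mathcal S$ is compact and connected, any two states are joined by a bounded number of hops of length at most $d_{\min}$. They are thus joined by at most $j_0$ attainable inputs, where $j_0$ depends only on $\mathcal S,d_{\min},k_0$. In particular Assumption 1 holds. By (12) and (13), it suffices to prove $W\le C\sigma^{-c}$.

We may assume $W>2$, which forces $\gamma>1/2$. Choose $h\le H$ with $\operatorname{osc}(V_h)=W$, and let $s^-$ and $s^+$ minimize and maximize $V_h$. By (12), $\operatorname{Lip}(V_h)\le2L_0W$. So $V_h\ge V_h(s^-)+W/2$ within distance $1/(4L_0)$ of $s^+$.

Take $j\le j_0$ attainable inputs leading from $s^-$ to $s^+$, and put

$$\delta=\bigl(4L_0\,j_0(1+\lambda)^{j_0}\bigr)^{-1}.$$

If each realized input is within $\delta$ of the intended one, the final state is within $1/(4L_0)$ of $s^+$. By attainability, some fixed action sequence achieves this with probability at least $p_*=(\sigma\delta)^{mj_0}$. Rewards are nonnegative, so

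$$V_{h+j}(s^-)\ge\gamma^j\bigl(V_h(s^-)+p_*W/2\bigr).$$

On the other hand, $V_j\le V_0+j+1$, and applying $T^h$ gives $V_{h+j}\le V_h+j+1$. Moreover, $(1-\gamma^j)V_h\le j(1-\gamma)V_h\le j$. Together these give $\gamma^jp_*W/2\le2j+1$. Therefore

$$W\le2^{j_0+1}(2j_0+1)/p_*\le C\sigma^{-c}.$$

The bound for $Q^*$ follows by uniform convergence. ∎

## C Proof of Proposition 1

Let $\mathcal A=\{0,2/3\}$, and let $u$ be uniform on $[a,a+1/3]$. On $\mathbb T^2$, set

$$f((x,y),u)=4(x+y,\,x-y)+\zeta(u).$$

Here $\zeta$ is any $C^\infty$ curve equal to $3u(1,1)$ on $[0,1/3]$ and to $3u(1,-1)$ on $[2/3,1]$. Each action adds $t(1,\pm1)$ to the state, with $t$ uniform on $\mathbb T$.

The linear part of $f$ sends $(1,1)$ to $(8,0)$ and $(1,-1)$ to $(0,8)$. For any fixed pair of actions, the total noise is thus the image of a uniform point of $\mathbb T^2$ under an integer matrix of determinant $\pm8$. Such a map is onto and preserves the uniform distribution. This proves the first claim. It also verifies Assumption 2, since all inputs in the two windows are attainable.

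Let $\beta$ be the 1-periodic function equal to $t(1-t)$ on $[0,1]$. It is even, and it increases on $[0,1/2]$. For $t\in[0,1/2]$, the inequality $\beta(z+t)\ge\beta(z)$ holds on the half-circle $[-t/2,(1-t)/2]$, and the reverse inequality holds on the other half. By symmetry,

$$\int_0^1\max\{\beta(z),\beta(z+t)\}\,dz=2\int_{t/2}^{(1+t)/2}z(1-z)\,dz=\frac16+\frac{\beta(t)}4 .\tag{14}$$

The outer two expressions are even and periodic in $t$, so they agree for all $t$.

For a positive integer $N$, let $B_N(x,y)=\max\{\beta(Nx),\beta(Ny)\}$. By (14),

$$P_0B_N=\tfrac16+\tfrac14\beta(8Ny),\qquad P_{2/3}B_N=\tfrac16+\tfrac14\beta(8Nx).$$

Take $r=0$, $\gamma=1$ and $V_0=B_1$. Then $TB_N=\frac16+\frac14B_{8N}$, so $V_h$ is a constant plus $4^{-h}B_{8^h}$. Since $\operatorname{Lip}(B_N)=N$, we obtain $\operatorname{Lip}(V_h)=2^h$. ∎

## D Proof of Proposition 2

Let $f(s,u)=2s+\phi(u)$ on $\mathbb T$, where $0\le\phi\le1$. Take $\gamma=1$, $V_0=0$ and

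$$r(s,a)=1-\kappa\bigl(d(s,0)+\mathbb E_a\phi(u)\bigr),\qquad\kappa=1/(2+\operatorname{Lip}\phi).$$

Start from $s_0=2^{-h}$ with $h\ge3$, and lift the trajectory to $\mathbb R$. It reaches $[1/4,\infty)$ within $h-2$ steps. At the step when it first does so, $d(s,0)+\phi(u)\ge1/8$. Therefore $V_h(2^{-h})\le h-\kappa/8$.

For part 1 take $\phi=0$. For part 2 take $\phi(u)=u$ and $u=a\in[0,1]$. In both cases $V_h(0)=h$ and $\kappa\ge1/3$, which gives the stated bound.

For part 3 take $\phi(u)=u^j$ and window noise of width $2\sigma$. Assumption 2 holds with $k_0=1$. Playing $a=0$ from $s=0$ shows that $V_h(0)\ge h-\kappa2^h(2\sigma)^j$. Choose the largest $h$ with $2^h(2\sigma)^j\le1/16$. It is at least 3 when $\sigma$ is small, and

$$\operatorname{Lip}(V_h)\ge\kappa2^h/16\ge\kappa(2\sigma)^{-j}/512 .\qquad∎$$

## E Proof of Theorem 3

*A Lipschitz lower approximation.* For $\delta\in(0,1]$, put $\chi=\min\{1,d(\cdot,\Sigma)/\delta\}$ and $\psi=\chi\mathbf 1_{\mathcal S}$. Both $\chi R$ and $\psi$ are $(2/\delta)$-Lipschitz. Define $v_0=0$ and

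$$q_h(\cdot,a)=P_a(\chi R+\gamma\psi v_{h-1}),\qquad v_h=\max_aq_h(\cdot,a).$$

By induction, $0\le q_h\le Q_h\le h$.

The reward $r(\cdot,a)=P_a(\chi R)$ is $(C/\delta)$-Lipschitz on $\mathcal S$. Extend it from $\mathcal S$ to $\mathcal M$ with the same constant and with values in $[0,1]$. Then $\psi v_h=\mathcal T(\psi v_{h-1})$. Iterating Lemma 5 with $\ell=C/\delta$ bounds $\operatorname{Lip}(\psi v_h)$ by $C\sigma^{-c}H/\delta$. As in (13), it follows that on $\mathcal S\times\mathcal A$,

$$\operatorname{Lip}(q_h)\le C_1\sigma^{-c_1}H/\delta\qquad(h\le H).\tag{15}$$

*Its error.* Subtracting the two recursions gives

$$(Q_h-q_h)(\cdot,a)\le P_a\bigl(H(1-\chi)+\mathbf 1_{\mathcal S}(V_{h-1}-v_{h-1})\bigr).$$

Unrolling along an optimal policy,

$$\mathbb E[V_H(s_0)-v_H(s_0)]\le H\sum_{t=1}^H\Pr\bigl(s_0,\dots,s_{t-1}\in\mathcal S,\ d(s_t,\Sigma)<\delta\bigr).$$

For $t\ge k$, condition on the history up to $s_{t-k}\in\mathcal S$. Under any policy, the next $k$ inputs have joint density at most $\sigma^{-mk}$. Lemmas 1(b) and 2 bound the probability by $C\sigma^{-mk}\delta^\theta$. For $t<k$, the vector $(s_0,u_1,\dots,u_t)$ has density at most $C\sigma^{-mk}$, and the same lemmas apply to $f^t$ in all its variables. Hence

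$$\mathbb E[V_H(s_0)-v_H(s_0)]\le C\sigma^{-c}H^2\delta^\theta .\tag{16}$$

Now set $\delta=C_1\sigma^{-c_1}H\sqrt\alpha$. If $\delta>1$, the regret is at most $HK\le HK\delta$, which already gives the theorem. Otherwise (15) says that $\operatorname{Lip}(q_h)\le\alpha^{-1/2}$.

*Optimism.* For a transition $(s,a,s')$ with $h$ steps to go, let $y^*=(\chi R+\gamma\psi v_{h-1})(s')$. It lies in $[0,H]$ and has conditional mean $q_h(s,a)$. There are at most $HNK$ possible batches. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/K$, every completed batch satisfies

$$\frac1\nu\sum_i\bigl(y_i^*-q_h(s_i,a_i)\bigr)\ge-H\sqrt{\alpha\log(HNK)} .$$

On this event, we claim that $\bar Q_h(x)\ge q_h(s,a)$ whenever $s\in\mathcal S$ is in the cell of $x$ and $a$ is within $\alpha$ of its action. The claim holds initially, and it implies $\bar V_h\ge v_h$ on $\mathcal S$. As long as it holds, every recorded target satisfies $y\ge y^*$. At an update we then have

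$$\bar y\ge q_h(s,a)-2\alpha\operatorname{Lip}(q_h)-H\sqrt{\alpha\log(HNK)}\ge q_h(s,a)-b,$$

so the claim is preserved.

*Regret.* In each episode, greedy action selection gives the telescoping identity

$$\bar V_H(s_0)-\sum_t\gamma^tR(s_{t+1})=\sum_t\gamma^t\bigl(\bar Q_{H-t}(x_t)-y_t\bigr),$$

where each entry is read when its action is chosen. Group the terms from all episodes by $(h,x)$. The weight $\gamma^{H-h}\le1$ is constant within each group.

Before weighting, a completed batch contributes

$$\nu(\bar Q^{\rm old}-\bar y)\le\nu(\bar Q^{\rm old}-\bar Q^{\rm new}+b).$$

Each entry decreases by at most $H$ in total, and its final incomplete batch contributes at most $\nu H$. The sum over all groups is therefore at most $2\nu H^2N+bHK$.

The failure event adds at most $H$ in expectation. With (16), the expected regret is at most

$$2\nu H^2N+bHK+H+C\sigma^{-c}H^2K\delta^\theta .$$

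Finally, $\nu N\le CK\alpha$ and $\alpha=K^{-1/(D+2)}$. Substituting $b$ and $\delta$ gives $C\sigma^{-c}H^3K^{1-\theta}$, after adjusting the constants. ∎
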